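# The exact trade-off between forward and resolvent steps for dual solutions of variational inclusions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inclusion $0\in Ax+Bx$ is studied in an infinite-dimensional Hilbert space, where $A$ is inverse strongly monotone on the whole space and $B$ is maximal monotone. Its dual solution is the common value of $A$ on the solution set. For all $N,M\ge1$, we determine exactly the least worst-case error, relative to the initial distance from the solution set, with which a deterministic method can approximate the dual solution from $N$ values of $A$ and $M$ resolvents of $B$. The limiting trade-off between $N$ and $M$ is an explicit curve, and randomization strictly improves every point of it in mean square. A lower bound for viscosity splitting methods follows.

*Keywords:* Dual solution, lower bound, monotone operator, randomized method, splitting algorithm.

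*2020 MSC:* 47H05, 47J25, 68Q25.

## 1. Introduction and Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $\kappa>0$ and $x_0\in H$ are fixed. A mapping $A:H\to H$ is called inverse $\kappa$-strongly monotone if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
The resolvent of a maximal monotone operator $B$ is $J_r^B=(I+rB)^{-1}$, $r>0$. If $B=N_C$ is the normal cone of a nonempty closed convex set $C$, then $J_r^B=Proj_C$ for every $r$.

We call such a pair $(A,B)$ *admissible* if $Z=(A+B)^{-1}(0)$ is nonempty, and we write $d=\operatorname{dist}(x_0,Z)$. For $p,p'\in Z$, monotonicity of $B$ gives
$$\kappa\|Ap-Ap'\|^2\le\langle Ap-Ap',p-p'\rangle\le0.$$
Hence $A$ takes a single value $u$ on $Z$, the *dual solution*. For a variational inequality over $C$, the vector $-u$ is the multiplier of the constraint.

Qin, Bin Dehaish and Cho [12] studied a viscosity splitting method whose error-free form is
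$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\big(\beta_nI+(1-\beta_n)T\big)J_{r_n}^B(z_n-r_nAz_n),\tag{1.1}$$
where $f$ is a contraction and $T$ is a strict pseudocontraction. Under conditions on the parameters, they proved strong convergence to a point of $Z\cap Fix(T)$ when this set is nonempty. A central step, formula (2.5) of [12], is that $Az_n\to u$. No speed is given, and every iteration uses one value of $A$ and one resolvent. We ask how far this convergence can be improved by any method, and how many evaluations of each kind are needed.

A *deterministic method with budget $(N,M)$* makes at most $N$ forward calls $x\mapsto Ax$ and at most $M$ resolvent calls $(r,x)\mapsto J_r^Bx$, and then returns a vector $\hat u$. The kind of each call, its arguments, the stopping decision and the output are arbitrary functions of $\kappa$, $x_0$ and the earlier answers. Let $E(N,M)$ be the infimum of the numbers $\varepsilon$ for which some such method guarantees
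$$\|\hat u-u\|\le\varepsilon d\quad\text{for every admissible pair.}$$

For the forward-backward method with step $r\in(0,2\kappa)$, the classical argument gives $r(2\kappa-r)\sum_n\|Ax_n-u\|^2\le d^2$; see [1, 6]. Averaging with $r=\kappa$ yields $E(N,N)\le1/(\kappa\sqrt N)$. Order $1/N$ is possible for minimization problems [2]. If resolvents of both operators are available, the dual inclusion is strongly monotone and can be solved with order $1/M$ by varying the step sizes [4, 6]; see [5] for the sharp leading constant in proximal minimization. Exact complexities are known for fixed point residuals [11] and for composite minimization [7, 13], but they are functions of a single budget. Sliding [8] and random skipping [9, 14] separate the costs of two oracles up to constant or logarithmic factors. We know of no earlier determination of $E(N,M)$.

In this paper, $E(N,M)$ is determined for all $N,M\ge1$ (Theorem 2.1), and its asymptotic form is computed when $M$ is proportional to $\sqrt N$ (Theorem 2.2). No deterministic method attains the best leading constants for both oracles at once. Throughout this range, randomized methods are strictly better in mean square (Theorem 2.4).

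The lower bound uses the resisting oracle technique [10] and a shift operator, as in [11]. The new ingredient is a constraint subspace built from discrete catenaries, one for each interval between resolvent calls. The upper bound encloses the unknown in a quadratic set, in the spirit of [3].

The answer is expressed through a recursion in the plane. A *state* is a pair $(D,c)$ of real numbers with $c^2\le D$. There are two *moves*:
$$\begin{aligned}\mathrm F:&\quad(D,c)\to(D+\ell,\;c-\ell),&&\ell=1-c^2/D,\\ \mathrm R:&\quad(D,c)\to(D,c'),&&\text{for any }c'\in[c,\sqrt D].\end{aligned}$$
At $(0,0)$ we put $\ell=1$, so F leads to $(1,-1)$. The move F preserves the set of states, because for $D>0$
$$D+\ell-(c-\ell)^2=\ell(D+c)^2/D.$$
Define
$$\Gamma(N,M)=\max\,(D-c^2),\tag{1.2}$$
where the maximum is over the states reachable from $(0,0)$ by at most $N$ moves F and at most $M$ moves R. Every reachable state other than $(0,0)$ has $D\ge1$, so the maximum exists by continuity and compactness. For instance, $\Gamma(1,1)=1$ and $\Gamma(2,1)=27/16$.

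A succession of moves F is called a *run*. Along a run, $D$ is nondecreasing, $c$ is nonincreasing, and $D+c$ is constant. We need four lemmas.

**Lemma 1.1** ([1]). *A mapping $A$ is inverse $\kappa$-strongly monotone if and only if $I-2\kappa A$ is nonexpansive. If $B$ is maximal monotone and $r>0$, then $2J_r^B-I$ is nonexpansive on $H$.*

**Lemma 1.2.** *Let finitely many $\lambda_i\ge0$, $a_i,b_i\in\mathbb R$ and $h_i\in H$ be given. There are $y,v\in H$, depending only on these data, such that*
$$\sum_i\lambda_i\|a_ip+b_iw-h_i\|^2\ge\sum_i\lambda_i\|a_i(p-y)+b_i(w-v)\|^2,\quad\forall p,w\in H.$$

*Proof.* Let $(y,v)$ minimize the left side over $Y\times Y$, where $Y=\operatorname{span}\{h_i\}$. The residuals $g_i=a_iy+b_iv-h_i$ lie in $Y$, so the normal equations give $\sum\lambda_ia_ig_i=\sum\lambda_ib_ig_i=0$. The two sides therefore differ by $\sum\lambda_i\|g_i\|^2$. □

**Lemma 1.3.** *Fix $D_0>0$ and $m\ge1$. For $c_0\in[0,\sqrt{D_0}]$, let $(D_k,c_k)$, $0\le k\le m$, be the run starting at $(D_0,c_0)$. Put*
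$$K=D_0+c_0,\qquad q_0=1,\qquad q_k=\frac{D_{k-1}}{K}q_{k-1},\qquad G=\sum_{k=1}^mq_k(q_k-q_{k-1}).$$
*Then*
$$D_mq_m^2=D_0+\sum_{k=1}^mq_k^2+2KG.\tag{1.3}$$
*Moreover,*

(i) *some choice of $c_0$ gives $G=0$ and $c_m\le0$;*

(ii) *some choice of $c_0$ gives $c_m>-\frac12$ and $(1+2c_m)G=c_mq_m^2$.*

*Proof.* Since $c_{k-1}=K-D_{k-1}$, one has $D_k=1+2K-K^2/D_{k-1}$. Also
$$K^2q_k^2/D_{k-1}=D_{k-1}q_{k-1}^2=Kq_kq_{k-1}.$$
Hence $D_kq_k^2-D_{k-1}q_{k-1}^2=q_k^2+2Kq_k(q_k-q_{k-1})$, and summation gives (1.3).

All these quantities are continuous in $c_0$, the $q_k$ are positive, and $q_k-q_{k-1}=-c_{k-1}q_{k-1}/K$. If $c_0=0$, then $G\ge0$ and $c_m\le-1$. If $c_0=\sqrt{D_0}$, the run is stationary, so $G<0$ and $c_m>0$. Thus $G$ has a zero. At that zero $c_m\le0$, since otherwise every $c_k$ is positive and $G<0$. This proves (i).

Let $c^*$ be the largest $c_0$ for which $c_m=-\frac12$. Then $c_m>-\frac12$ whenever $c_0>c^*$. The function $(1+2c_m)G-c_mq_m^2$ is positive at $c^*$ and negative at $\sqrt{D_0}$. This proves (ii). □

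**Lemma 1.4.** (i) *Let $h>2$, $D\ge h^2$ and $|c|<h$. The move F from $(D,c)$ either makes $c\le-h$ or lowers $\operatorname{artanh}(c/h)$ by at least $1/(h+2)$.*

*Now let a run of length $m\ge1$ lead from $(t^2,c)$ to $(t'^2,c')$, where $t,t'\ge0$.*

(ii) *One has $t'\le t+1$ and $t'^2-c'^2\le(t+\frac12)^2$.*

(iii) *If $t>2$, then $t'-t\le\frac{t+1}{t-2}\tanh\frac m{2t}$.*

(iv) *If $t>2$ and $c=t\tanh\frac m{2(t+2)}$, then $c'\le0$ and $t'-t\ge\frac{t-2}{t+1}\tanh\frac m{2t}$.*

*Proof.* For $h>2$ and $|g|<1$, put $\tilde g=g-(1-g^2)/h$. Then $1\pm\tilde g=(1\pm g)(h+g\mp1)/h$. Hence $|\tilde g|<1$ and
$$\frac1{h+2}\le\operatorname{artanh}g-\operatorname{artanh}\tilde g=\frac12\ln\frac{h+g+1}{h+g-1}\le\frac1{h-2}.\tag{1.4}$$
If $D\ge h^2$ and $g=c/h$, then $\ell\ge1-g^2$. This gives (i).

Next, $t'^2-t'\le t'^2+c'=t^2+c\le t^2+t$, so $t'\le t+1$. Also $t'^2-c'^2=t^2+c-c'-c'^2\le t^2+t+\frac14$. This gives (ii).

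For (iii), we may assume $t'>t$. Take $h=t'$, and let $g$ be the second coordinate of the current state divided by $h$. Initially $|g|<1$, and throughout the run $\ell\le1-g^2$. By (1.4), $g$ stays in $(-1,1)$ and $\operatorname{artanh}g$ falls by at most $m/(t-2)$ in total. Since $\tanh a-\tanh b\le2\tanh\frac{a-b}2$ for $a\ge b$, we obtain
$$t'^2-t^2=c-c'\le2t'\tanh\frac m{2(t-2)}\le\frac{2t(t+1)}{t-2}\tanh\frac m{2t}.$$
The last step uses concavity of $\tanh$ on $[0,\infty)$. Division by $t+t'\ge2t$ gives (iii).

In case (iv), part (i) with $h=t$ gives $c'\le-c$. Therefore
$$t'-t\ge\frac{2c}{2t+1}\ge\frac{2t^2}{(2t+1)(t+2)}\tanh\frac m{2t}\ge\frac{t-2}{t+1}\tanh\frac m{2t}.\qquad\square$$

## 2. Main results

**Theorem 2.1.** *Let $H$ be an infinite-dimensional real Hilbert space and let $N,M\ge1$. Then*
$$E(N,M)=\frac1{2\kappa\sqrt{\Gamma(N,M)}}.$$
*This value is attained by a method whose order of calls is fixed in advance. The lower bound remains valid when $A$ is required to be affine and $B$ to be the normal cone of a finite-dimensional affine subspace through $x_0$.*

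*Proof.* We first prove the upper bound. Let $(A,B)$ be admissible, and put $S=I-2\kappa A$ and $w=2\kappa u$. Fix $p\in Z$, so that $Sp=p-w$. The method keeps a state $(D,c)$ and two vectors $y,v$, to which we associate
$$Q=\|p-y\|^2+2c\langle p-y,w-v\rangle+D\|w-v\|^2.\tag{2.1}$$
Initially $(D,c)=(0,0)$, $y=x_0$ and $v=0$, so $Q=\|p-x_0\|^2$. We claim that each move can be carried out with one call of the corresponding kind, without knowledge of $p$ or $w$, and without increasing $Q$.

For a move F, compute $Sy$. By Lemma 1.1,
$$\begin{aligned}Q&=\ell\|p-y\|^2+D^{-1}\|c(p-y)+D(w-v)\|^2\\&\ge\ell\|p-w-Sy\|^2+D^{-1}\|cp+Dw-(cy+Dv)\|^2,\end{aligned}$$
where the second term is omitted if $D=0$. The quadratic part of the last expression is
$$\|p\|^2+2(c-\ell)\langle p,w\rangle+(D+\ell)\|w\|^2.$$
Lemma 1.2 supplies the new $y$ and $v$.

For a move R, we may assume $t=\sqrt D>0$. One has
$$Q=\frac{t-c}{2t}\|p-tw-(y-tv)\|^2+\frac{t+c}{2t}\|p+tw-(y+tv)\|^2.$$
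Let $U=2J_{2\kappa t}^B-I$. Since $-u\in Bp$, we have $U(p-tw)=p+tw$. Compute $U(y-tv)$. As $U$ is nonexpansive and $c\le c'\le t$,
$$\begin{aligned}Q\ge{}&\frac{t-c'}{2t}\|p-tw-(y-tv)\|^2+\frac{c'-c}{2t}\|p+tw-U(y-tv)\|^2\\&+\frac{t+c}{2t}\|p+tw-(y+tv)\|^2.\end{aligned}$$
The weights are nonnegative and the quadratic part is $\|p\|^2+2c'\langle p,w\rangle+D\|w\|^2$. Lemma 1.2 again supplies $y$ and $v$, which proves the claim.

Follow a path attaining (1.2), and return $\hat u=v/(2\kappa)$. Since $Q\ge(D-c^2)\|w-v\|^2$ and $p\in Z$ is arbitrary, the upper bound follows.

Next, we prove the lower bound. By translation, assume $x_0=0$. Fix $\eta\in(0,1)$ and a deterministic method with budget $(N,M)$. While answering its calls, we construct orthonormal vectors $e_1,e_2,\dots$, real numbers $p_0=1,p_1,p_2,\dots$, and a division of the positive indices into consecutive blocks. For a block $\Lambda$, put $b_\Lambda=\sum_{k\in\Lambda}p_ke_k$.

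At the $k$th forward call, made at $x$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points submitted so far to either oracle, including $x$. Answer
$$\frac1{2\kappa}\Big(x-e_1-\sum_{i<k}\langle x,e_i\rangle e_{i+1}\Big).\tag{2.2}$$
At a resolvent call, the indices of the forward calls not yet assigned to a block, if there are any, form a new block. We say that the call *closes* this block, and we fix its numbers $p_k$ as described below. The answer is the projection of the submitted point onto the span of the vectors $b_\Lambda$ constructed so far.

Every closed block will satisfy
$$\sum_{k\in\Lambda}p_k(p_k-p_{k-1})=0.\tag{2.3}$$
Let the first block be $\{1,\dots,j_1\}$. If $j_1=1$, put $p_1=1$. Otherwise put
$$(p_1,\dots,p_{j_1})=\vartheta\,(\eta,0,\dots,0,1),$$
where $\vartheta=\eta/(1-\eta+\eta^2)$ if $j_1=2$, and $\vartheta=\eta/(1+\eta^2)$ if $j_1>2$. In each case (2.3) holds, and
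$$\sum_{1\le k<j_1}p_k^2\le\eta^2p_{j_1}^2.\tag{2.4}$$

We also construct a path of states. To the first block we assign $j_1$ moves F, which lead from $(0,0)$ to $(1,-1)$. After a closed block with last index $j$, the current state $(D,c)$ will satisfy
$$c\le0,\qquad p_j>0,\qquad\sum_{k=j_1}^jp_k^2=Dp_j^2.\tag{2.5}$$
This is true for the first block. If the next closed block has length $m$, apply Lemma 1.3(i) with $D_0=D$, and put $p_{j+k}=p_jq_k$ for $1\le k\le m$. Extend the path by a move R to $(D,c_0)$ and by $m$ moves F. The move R is allowed because $c\le0\le c_0$. Since $G=0$, (2.3) holds, and (1.3) preserves (2.5).

Suppose now that the method stops and returns $\hat u$. If no block has been closed, append one forward call and one resolvent call whose answers are ignored. Let $n$ be the total number of forward calls, and let $j$ be the last index in a closed block. If $n=j$, finish the path by a move R to $(D,0)$. If $n>j$, treat the remaining $n-j$ indices as above, using Lemma 1.3(ii) in place of (i).

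Write $(D,c)$ for the final state. The path has $n$ moves F and one move R for each closed block. If calls were appended, it ends at $(1,0)$. In all cases
$$D-c^2\le\Gamma(N,M),\qquad c>-\tfrac12.$$
Put $\omega=p_n/\sqrt{1+2c}>0$. By Lemma 1.3 and (2.5),
$$\sum_{k=j+1}^np_k(p_k-p_{k-1})=c\omega^2,\qquad\sum_{k=j_1}^np_k^2=Dp_n^2-2(D+c)c\omega^2.\tag{2.6}$$
These identities also hold when $n=j$, because then $c=0$.

Choose a unit vector $e_{n+1}$ orthogonal to $e_1,\dots,e_n$, to all submitted points, and to $\hat u$. Put $p_{n+1}=c\omega$, and take $\{j+1,\dots,n+1\}$ as the last block. Let $C$ be the span of all the $b_\Lambda$, and define
$$Sx=e_1+\sum_{k=1}^{n-1}\langle x,e_k\rangle e_{k+1}+\frac{\sqrt{1+2c}\,\langle x,e_n\rangle+c\langle x,e_{n+1}\rangle}{1+c}\,e_{n+1}.$$
Since $(1+2c)+c^2=(1+c)^2$, the mapping $S$ is nonexpansive. Thus $A=(I-S)/(2\kappa)$ is affine and inverse $\kappa$-strongly monotone. Put $B=N_C$.

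Each submitted point is orthogonal to every $e_k$ chosen after its submission. Hence $A$ reproduces the answers (2.2), and $J_r^B=Proj_C$ reproduces the resolvent answers. The method therefore returns $\hat u$ on the pair $(A,B)$.

Finally, let $p=\sum_{k=1}^{n+1}p_ke_k\in C$. The last coordinate of $Sp$ is $(1+c)\omega$, so
$$2\kappa Ap=\sum_{k=1}^n(p_k-p_{k-1})e_k-\omega e_{n+1}.$$
By (2.3) and (2.6), this vector is orthogonal to every $b_\Lambda$. Thus $-Ap\in C^\perp=N_Cp$, so $p\in Z$ and $u=Ap$. The second identity in (2.6) gives
$$\sum_{k=j_1}^{n+1}p_k^2=\big(D(1+2c)-2(D+c)c+c^2\big)\omega^2=(D-c^2)\omega^2.$$
Together with (2.4), this yields $d^2\le\|p\|^2\le(1+\eta^2)\Gamma(N,M)\omega^2$. Since $\hat u\perp e_{n+1}$,
$$\|\hat u-u\|\ge\frac\omega{2\kappa}\ge\frac{\|p\|}{2\kappa\sqrt{(1+\eta^2)\Gamma(N,M)}}>0.\tag{2.7}$$
Letting $\eta\to0$ completes the proof. □

We now solve (1.2) asymptotically. For $s,\tau>0$, let $\varphi_s(\tau)$ be the positive root $\varphi$ of
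$$\tau(\sinh2\varphi-2\varphi)=s,$$
and put
$$\nu(s)=\int_0^12\tau\varphi_s(\tau)\coth\varphi_s(\tau)\,d\tau,\qquad\mu(s)=\int_0^1\coth\varphi_s(\tau)\,d\tau.$$
Both integrands extend continuously to $\tau=0$. For fixed $\tau$, the root $\varphi_s(\tau)$ increases from $0$ to $\infty$ with $s$. By monotone and dominated convergence, $\nu$ increases strictly and continuously from $1$ to $\infty$, while $\mu$ decreases strictly and continuously from $\infty$ to $1$. In particular, $\mu/\sqrt\nu$ takes each positive value exactly once.

**Theorem 2.2.** *Let $N\to\infty$ and $M/\sqrt N\to a\in(0,\infty)$, and let $s$ satisfy $\mu(s)/\sqrt{\nu(s)}=a$. Then*
$$2\kappa\sqrt N\,E(N,M)\to\sqrt{\nu(s)}>1,\qquad2\kappa M\,E(N,M)\to\mu(s)>1.$$

*Proof.* Put $L=\sqrt{N/\nu(s)}$, so that $M/L\to\mu(s)$. By Theorem 2.1, it suffices to prove $\Gamma(N,M)/L^2\to1$. Fix $\delta\in(0,1)$ and define
$$W(\tau)=\min_{x>0}\,(2\tau x+s)\coth x.$$
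The derivative in $x$ is $\big(\tau(\sinh2x-2x)-s\big)/\sinh^2x$, so the minimum is attained at $\varphi_s(\tau)$. Hence $\int_0^1W=\nu(s)+s\mu(s)$. The function $W$ is positive and nondecreasing, and $W(\rho\tau)\le\rho W(\tau)$ for $\rho\ge1$.

Suppose that, for arbitrarily large $L$, a path within the budget reaches $\sqrt D\ge(1+\delta)L$. It has at most $M+1$ maximal runs. Consider one of length $m$ which takes $\sqrt D$ from $t\ge\sqrt L$ to $t'$. Taking $x=m/(2t)$ and using Lemma 1.4(ii) and (iii), one finds
$$m+sL\ge LW(t/L)\tanh\frac m{2t}\ge(1-o(1))L^2\int_{t/L}^{t'/L}W,$$
uniformly over these runs. Their intervals $[t,t']$ cover $[\sqrt L+1,(1+\delta)L]$. Summing, dividing by $L^2$ and passing to the limit gives $\nu(s)+s\mu(s)\ge\int_0^{1+\delta}W$, a contradiction. Thus $\limsup\Gamma(N,M)/L^2\le1$.

Conversely, alternate F with a move R to $c=0$ until $D=\lceil\sqrt L\rceil$. This takes $o(L)$ moves. Then, as long as $t=\sqrt D<(1-\delta)L$, put
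$$m=\lceil2t\varphi_s(t/L)\rceil,$$
make a move R to the value of $c$ in Lemma 1.4(iv), and make a run of length $m$. Each run ends with $c\le0$, so the next move R is allowed.

Write $\varphi=\varphi_s(t/L)$, and note that $\varphi\ge\varphi_s(1)$. Lemma 1.4(iv) gives, uniformly over the runs,
$$1\le(1+o(1))(t'-t)\coth\varphi,\qquad m\le(1+o(1))(t'-t)\,2t\varphi\coth\varphi.$$
Summing these inequalities produces Riemann sums in $\tau=t/L$ with mesh at most $1/L$. The path therefore reaches $\sqrt D=(1-\delta)L+O(1)$ with at most
$$L^2\int_0^{1-\delta}2\tau\varphi_s\coth\varphi_s\,d\tau+o(L^2)\quad\text{and}\quad L\int_0^{1-\delta}\coth\varphi_s\,d\tau+o(L)\tag{2.8}$$
moves F and R, respectively. For large $L$, the budget allows these moves and a last move R to $c=0$. Hence $\liminf\Gamma(N,M)/L^2\ge(1-\delta)^2$, and $\delta$ is arbitrary. □

The two ends of the curve show that the optimal constants for the two oracles are incompatible.

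**Corollary 2.3.** *Let $N,M\ge1$.*

(i) *One has $E(N,M)\ge1/(2\kappa\sqrt N)$, with equality if and only if $M\ge N$.*

(ii) *One has $\inf_NE(N,M)=1/(\kappa(2M+1))$.*

(iii) *Let $N,M\to\infty$. Then $2\kappa\sqrt N\,E(N,M)\to1$ if and only if $M/\sqrt N\to\infty$, whereas $2\kappa M\,E(N,M)\to1$ if and only if $M/\sqrt N\to0$.*

*Proof.* Since $\ell\le1$, one has $\Gamma(N,M)\le N$. Equality requires $N$ moves F, with $c=0$ before each of them and at the end. Each such move produces $c=-1$, so $N$ moves R are necessary, and they suffice. This proves (i).

The moves R divide a path into at most $M+1$ runs. Lemma 1.4(ii) therefore gives $\Gamma(N,M)\le(M+\frac12)^2$. Conversely, consider an infinite run from $(t^2,c_0)$, where $t\ge1$ and $0\le c_0<t$. Since $D$ is bounded, $\ell\to0$, and the limiting state satisfies $c=-\sqrt D$ and $D-\sqrt D=t^2+c_0$. Thus a long run with $c_0$ close to $t$ raises $\sqrt D$ by almost $1$ and ends with $c<-\frac12$.

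Starting from $(1,-1)$, we can therefore bring $t=\sqrt D$ arbitrarily close to $M$ with $M-1$ moves R. Make one more move R and one more such run, and increase its $c_0$ until the run ends at $c=-\frac12$. Then $D-c^2=t^2+c_0+\frac14$, which is arbitrarily close to $(M+\frac12)^2$. This proves (ii).

Part (iii) follows from (i), (ii), Theorem 2.2, the limits of $\nu$ and $\mu$, and the monotonicity of $E$ in each budget. □

The lower bound in Theorem 2.1 fits each catenary to the time of the next resolvent call. The next theorem shows that calling at random times gives a smaller error.

**Theorem 2.4.** *For every $a\in(0,\infty)$ there is $\theta<1$ with the following property. If $N\to\infty$ and $M/\sqrt N\to a$, then for all sufficiently large $N$ there is a randomized method which never exceeds the budget $(N,M)$ and satisfies*
$$\big(\mathbb E\|\hat u-u\|^2\big)^{1/2}\le\theta\,E(N,M)\,d\quad\text{for every admissible pair.}$$

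*Proof.* The quantity $Q$ in (2.1) is affine in $c$. We may therefore add a third move, which needs no call: keep $D,y,v$, and replace $c$ by a random number in $[-\sqrt D,\sqrt D]$ with conditional mean $c$. With all three moves, $Q$ is a nonnegative supermartingale.

Let $s$ and $L$ be as in Theorem 2.2 and its proof. Put $\varphi=\varphi_s(1)$, $\xi=\min\{1,2\varphi\}$ and $\psi=2\varphi-\xi$. Then
$$\xi+\tanh\psi>2\tanh\varphi.\tag{2.9}$$
This is clear if $\psi=0$. Otherwise, with $x=\mathrm e^{-\psi}$, it reads $1/(1+x^2)>(\mathrm e-x)/(\mathrm e+x)$. This is equivalent to $x^2-\mathrm ex+2>0$, which holds because $\mathrm e^2<8$. By (2.9), we can choose $\beta\in(0,1)$ such that
$$\rho=\beta(\xi+\tanh\psi)\coth\varphi>2.$$

For a small fixed $\delta>0$, follow the path leading to (2.8). It ends at a state with $c\le0$ and $\sqrt D=h$, where $h=(1-\delta)L+O(1)$. Keeping $h$ fixed, perform $J=\lfloor\beta\delta L\coth\varphi\rfloor$ cycles of the following form.

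1. Make a move R to $c=h\tanh\psi$, and then make moves F until $c\le0$.
2. With probability $1/(\xi h)$, replace $c$ by $\xi hc$ and end the cycle. Otherwise replace $c$ by $0$, make one move F, and repeat step 2.

Every toss occurs with $-1\le c\le0$ and $\xi h\le\sqrt D$, so it is a valid random move. After the last cycle, make a move R to $c=0$ and return $v/(2\kappa)$.

By Lemma 1.4(i), step 1 uses at most $(h+2)\psi+1$ moves F. It raises $D$ by at least $h\tanh\psi$. Every move F in step 2 raises $D$ by $1$. The numbers of these moves in different cycles are independent geometric variables with mean $\xi h-1$ and variance $O(L^2)$. By Chebyshev's inequality, there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which their sum differs from $J\xi h$ by at most $L^{7/4}$.

On $\mathcal G$, the cycles and the last move use at most
$$2\beta\delta L^2\varphi\coth\varphi+o(L^2)\quad\text{and}\quad\beta\delta L\coth\varphi+1$$
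moves F and R. By (2.8), the remaining budgets are at least
$$L^2\int_{1-\delta}^12\tau\varphi_s\coth\varphi_s\,d\tau-o(L^2)\quad\text{and}\quad L\int_{1-\delta}^1\coth\varphi_s\,d\tau-o(L).$$
Since $\beta<1$, these suffice when $\delta$ is small and $L$ is large. On $\mathcal G$, the final state has $D\ge(\chi-o(1))L^2$, where
$$\chi=(1-\delta)^2+\rho\delta(1-\delta).$$
Since $\rho>2$, we have $\chi>1$ for small $\delta$.

The path of states does not depend on $(A,B)$. The method can therefore sample it in advance, conditioned on $\mathcal G$, and then it always respects the budget. Optional stopping gives $\mathbb EQ\le\|p-x_0\|^2$ at the end of the unconditioned process. Consequently
$$\mathbb E\big(\|\hat u-u\|^2\mid\mathcal G\big)\le\frac{d^2}{4\kappa^2(\chi-o(1))L^2\,\mathbb P(\mathcal G)}.$$
As $E(N,M)\sim1/(2\kappa L)$, any $\theta\in(\chi^{-1/2},1)$ has the required property. □

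By Corollary 2.3(i), a deterministic method with $N$ forward calls needs $N$ resolvents to guarantee the error $d/(2\kappa\sqrt N)$. The following scheme attains this error in mean square with fewer than $2\sqrt N$ resolvents on average. The scheme and the form of its Lyapunov function are those of ProxSkip [9], used here with step $2\kappa$ and decreasing probabilities.

**Proposition 2.5.** *Let $(A,B)$ be admissible. Put $u_0=0$ and $r_k=2\kappa\sqrt k$. For $k\ge1$, let $y_k=x_{k-1}-2\kappa(Ax_{k-1}-u_{k-1})$. Independently of the past, with probability $k^{-1/2}$ put*
$$x_k=J_{r_k}^B(y_k-r_ku_{k-1}),\qquad u_k=u_{k-1}+(x_k-y_k)/r_k,$$
*and otherwise put $x_k=y_k$ and $u_k=u_{k-1}$. Then, for every $N\ge1$,*
$$\mathbb E\|u_N-u\|^2\le\frac{d^2}{4\kappa^2N},$$
*and the expected number of resolvent calls in the first $N$ steps is less than $2\sqrt N$.*

*Proof.* Fix $p\in Z$, and put $V_k=\|x_k-p\|^2+r_k^2\|u_k-u\|^2$ and $g=u_{k-1}-u$. If the resolvent is called, then $-u_k\in Bx_k$, so $\langle x_k-p,u_k-u\rangle\le0$. In that case
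$$V_k\le\|x_k-p-r_k(u_k-u)\|^2=\|y_k-p-r_kg\|^2.$$
The conditional expectation of $V_k$ is therefore at most
$$\|y_k-p\|^2-4\kappa\langle y_k-p,g\rangle+r_k^2\|g\|^2=\|Sx_{k-1}-Sp\|^2+r_{k-1}^2\|g\|^2\le V_{k-1},$$
where $S=I-2\kappa A$. It remains to note that $V_0=\|x_0-p\|^2$ and $\sum_{k=1}^Nk^{-1/2}<2\sqrt N$. □

We return to the viscosity method. When $B=N_C$, the set $Z$ is the solution set $VI(C,A)$ of the variational inequality over $C$. The examples in Theorem 2.1 thus belong to the setting of [12, Corollary 2.4].

**Corollary 2.6.** *Let $x_0=0$, $f=0$, $T=I$ and $n\ge1$, and fix any parameters $\alpha_k,\beta_k\in\mathbb R$ and $r_k>0$. There are a finite-dimensional subspace $C$ and an affine inverse $\kappa$-strongly monotone mapping $A$, with $VI(C,A)\ne\emptyset$, for which (1.1) with $B=N_C$ satisfies*
$$\|Az_n-A\bar x\|>\frac{\|x_0-\bar x\|}{2\kappa\sqrt{n+1}},\qquad\bar x=Proj_{VI(C,A)}x_0.$$

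*Proof.* The vector $Az_n$ is the output of a deterministic method with budget $(n+1,n)$. By Corollary 2.3(i), $\Gamma(n+1,n)<n+1$. Apply (2.7) with $\eta$ small enough. □

*Remark 2.7.* In the definition of $E(N,M)$, the method is not given a bound on $d$. If its order of calls is fixed in advance, such a bound does not help: the numbers $p_k$ are then known beforehand, and the example can be scaled to any prescribed $\|p\|$. The upper bounds concern the dual solution only, and they may evaluate $A$ outside the domain of $B$. The optimal trade-off for randomized methods is not determined here.
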